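# The Price of Truthfulness in Belief Aggregation and Group Decisions under Constant Risk Aversion

Claude

*Autonomous unpublished manuscript*

## Abstract

A complete securities market of price-taking agents with constant risk aversion computes the logarithmic opinion pool and realizes all gains from trade. We ask how much of these gains survives when honesty must be a dominant strategy, participation is voluntary, and no subsidy is ever paid. Agents have fixed private beliefs, constant absolute risk aversion, and no budget limits. For group decisions with at least two alternatives, unrestricted private values, and known risk tolerances, we find the exact answer. The smallest worst-case loss of a randomized mechanism is $\tau H$, where $\tau$ is the total risk tolerance and $H$ is the entropy of the pool's expert weights. It does not depend on the stakes, or on the number of alternatives or states. A bound independent of the stakes persists when risk tolerances are private and lie in a known interval. For pure belief aggregation among $N$ agents with equal, known risk tolerance, we construct a deterministic, strictly truthful mechanism that leaves the agents a fraction $1-O((\ln N)^{-1/3})$ of the competitive gains, uniformly over all finite state spaces and all strictly positive beliefs.

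## 1 TRUTHFUL AGGREGATION

A procedure for pooling opinions is useful only if the opinions it receives are sincere. Pennock and Wellman [1997] proposed a securities market for this purpose. Their market needs no subsidy, every agent is willing to join it, and every agent trades on its true beliefs. With constant risk aversion its prices form the logarithmic opinion pool (LogOP), in which each expert's weight is its share of the group's risk tolerance. Their paper ends by proposing, among other things, to admit non-competitive agents and to extend the approach to group decisions in which both beliefs and preferences differ.

The truthfulness of this market depends on price-taking. Agents who understand their effect on prices misreport, and their equilibrium bets stay bounded however much they disagree [Anthropelos and Kardaras, 2017]. Group decisions also face the classical conflict between efficiency, truthfulness, voluntary participation, and budget balance [Green and Laffont, 1979; Myerson and Satterthwaite, 1983].

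We determine how much it costs to have the three properties of the market hold exactly. Throughout, agents have constant risk aversion and no budgets, and gains are measured by certainty equivalents. There are two main results.

The first concerns group decisions with unrestricted values and known risk tolerances. **The optimal worst-case loss is the total risk tolerance times the entropy of the expert weights** (Propositions 3 and 4). The mechanism selects the efficient decision and bets, and abandons them with a probability that is exponentially small in the gains. For equal weights we find the best possible guarantee at every level of the gains (Propositions 2 and 4). When risk tolerances are private but confined to a known interval, the loss remains bounded independently of the stakes (Proposition 5).

The second concerns belief aggregation alone, with equal and known risk tolerances. **As the group grows, the fraction of the gains lost can be made to vanish uniformly over beliefs and state spaces** (Proposition 9). No distribution of beliefs is assumed. This matters because size alone does not make a betting market competitive: a single confident agent can move the LogOP as far as it likes, whatever the number of agents.

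## 2 CONTRACTS AND MECHANISMS

There are $N\ge2$ agents, a finite sample space $\Omega$, and a finite set $D$ of decisions containing a status quo $0$. Agent $i$ has beliefs $\Pr_i(\omega\mid d)>0$ and attaches a dollar value $v_i(d,\omega)\in\mathbb R$ to each outcome. We assume the following.

1. Its utility for $y$ dollars is $-e^{-y/\tau_i}$. We call $\tau_i>0$ its *risk tolerance*.
2. Its beliefs and values are private, and do not change with the reports of others.
3. It has no budget limit.

Risk tolerances are public except in Section 3.4. Write

$$\tau=\sum_i\tau_i,\qquad \alpha_i=\tau_i/\tau,\qquad H=-\sum_i\alpha_i\ln\alpha_i .$$

A *contract* is a lottery, with commonly agreed probabilities, over pairs $(d,y)$. Here $y_i(\omega)$ is paid to agent $i$ once $\omega$ is observed. The contract is *solvent* if $\sum_i y_i(\omega)\le0$ in every realization. The *gain* of agent $i$ is

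$$U_i=-\tau_i\ln E_i\exp\bigl(-(v_i(d,\omega)+y_i(\omega))/\tau_i\bigr),$$

where $v_i$ is shifted by a constant so that the status quo without payments has gain zero.

A *mechanism* maps reports to contracts. It is *truthful* if an honest report maximizes an agent's gain whatever the others report, and *strictly truthful* if no other report does. It is *voluntary* if an honest report always gains at least zero. It is *admissible* if it is truthful, voluntary, and always solvent.

To define the benchmark, put

$$\theta_i(d,\omega)=\Pr_i(\omega\mid d)e^{-v_i(d,\omega)/\tau_i},\qquad Z=\min_d\sum_\omega\prod_i\theta_i(d,\omega)^{\alpha_i},\qquad W=-\tau\ln Z .$$

Let $d^*$ be a minimizer, and let $p(\omega)=Z^{-1}\prod_i\theta_i(d^*,\omega)^{\alpha_i}$. The *base deal* consists of the decision $d^*$ and the payments $z_i(\omega)=\tau_i\ln(\theta_i(d^*,\omega)/p(\omega))$.

**Proposition 1 (Efficient Gains)** *Every solvent contract has $\sum_iU_i\le W$. The base deal gives each agent gain zero, and $\sum_i z_i(\omega)=-W$ in every state. If one agent misreports, changing $W$ to $W'$, then its true gain $x$ from the resulting base deal satisfies*

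$$x\le W-W'. \tag{1}$$

*This holds even if it misreports its risk tolerance.*

**Proof.** By Hölder's inequality,

$$e^{-\sum_iU_i/\tau}=\prod_i\Bigl(E\sum_\omega\theta_ie^{-y_i/\tau_i}\Bigr)^{\alpha_i}\ge E\sum_\omega e^{-\sum_iy_i/\tau}\prod_i\theta_i^{\alpha_i}\ge Z,$$

where $E$ is over the lottery. The claims about the base deal follow by substitution. For (1), add $W'$ dollars to the deviator's payment. The resulting contract is solvent, and its total gain is $x+W'$. □

So $W\ge0$ is the largest attainable total gain, a standard fact of risk sharing [Wilson, 1968]. The *loss* of a mechanism at a profile is $W-\sum_iU_i$. Money retained by the operator counts as lost.

*Pure belief aggregation* is the case $D=\{0\}$, $v_i=0$. Then $p$ is the LogOP, $W$ is the total gain in the complete competitive market, and $1-Z$ is West's [1984] measure of disagreement.

Section 3 treats general decisions, and Section 4 treats pure belief aggregation. Section 5 discusses earlier work.

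## 3 GROUP DECISIONS

An agent that understates what a deal is worth to it obtains a better price. We deter this by making the deal less certain when the reported gains are smaller. Exponential utility is bounded above, so an agent with much to gain is deterred by a very small risk.

### 3.1 EQUAL WEIGHTS

**Proposition 2 (Equal Division)** *Suppose risk tolerances are equal. With probability $(1-Z)^{N-1}$, carry out the base deal and pay each agent an additional $W/N$. Otherwise keep the status quo without payments. This mechanism is admissible, its payments always sum to zero, and*

$$\sum_iU_i=-\tau\ln\bigl(1-(1-Z)^N\bigr)\ge W-\tau\ln N .$$

**Proof.** Let $u(y)=1-e^{-y/\tau_1}$, so that $1-Z=u(W/N)$. A report leading to $W'$ has expected utility

$$u(W'/N)^{N-1}\,u(W'/N+x).$$

The $N$ arguments of $u$ sum to $W'+x\le W$, by (1). Since $\ln u$ is increasing and concave on $(0,\infty)$, the product is at most $u(W/N)^N$. (If the product is not positive, this is immediate.) An honest report attains this nonnegative value. The remaining claims follow from Proposition 1 and $(1-Z)^N\ge1-NZ$. □

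For example, a buyer and a seller of unit risk tolerance trade at the midpoint price with probability $1-e^{-W/2}$. Together they lose at most $2\ln2$ dollars, however valuable the trade.

### 3.2 ARBITRARY WEIGHTS

The general mechanism has two parameters, a threshold $K$ and a number $\gamma\in(0,1)$. If $W\le K$, it keeps the status quo without payments. Otherwise it sets

$$g=\frac{W-K}{\tau},\quad \pi=1-\gamma e^{-g},\quad s_i=\tau_i\Bigl(g+\ln\frac{\pi}{\alpha_i}\Bigr),\quad f_i=\tau_i\ln\frac{\gamma}{1-\alpha_i}. \tag{2}$$

With probability $\pi$ it carries out the base deal and pays each agent an additional $s_i$. With probability $1-\pi$ it keeps the status quo and pays $f_i$.

**Proposition 3 (Entropy Upper Bound)** *For known risk tolerances, take $K=\tau H$ and $\gamma=\prod_i(1-\alpha_i)^{\alpha_i}$. The mechanism is admissible, and*

$$U_i=\alpha_i(W-\tau H)^+ .$$

*Its loss is therefore at most $\tau H$.*

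**Proof.** We have $\sum_if_i=0$ and $\sum_is_i=W+\tau\ln\pi\le W$, so the mechanism is solvent. A report with $W'\le K$ gains zero. If $W'>K$, put $g'=(W'-K)/\tau$. By (2) and convexity, the agent's gain $U$ satisfies

$$e^{-U/\tau_i}=e^{-g'}\bigl(\alpha_ie^{-x/\tau_i}+1-\alpha_i\bigr)\ge e^{-g'-\alpha_ix/\tau_i}.$$

Hence $U\le\alpha_i(W'-K+x)\le\alpha_i(W-K)$. An honest report has $x=0$ and $W'=W$, and gains exactly $\alpha_i(W-K)^+$. □

### 3.3 OPTIMALITY

The next result allows arbitrary lotteries, fines, and money burning.

**Proposition 4 (Entropy Lower Bound)** *Suppose $|D|\ge2$ and values are unrestricted. Fix the risk tolerances, an admissible mechanism, and $W_0>0$. Let $Z_0=e^{-W_0/\tau}$, and let $\Gamma$ be the infimum of $\sum_iU_i$ over profiles with $W=W_0$. Then*

$$1-e^{-\Gamma/\tau}\le\exp(-e^HZ_0). \tag{3}$$

*In particular, the supremum of the mechanism's loss is at least $\tau H$. For equal weights, the right side of (3) can be replaced by $(1-Z_0)^N$, so the guarantee of Proposition 2 is optimal at every $W_0$.*

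**Proof.** Choose units so that $\tau=1$. Give all agents the same beliefs. Let one decision, called $1$, be worth $v_i$ to agent $i$ in every state, and let all other decisions be worth zero. Consider profiles with $W=\sum_iv_i>0$. Write $G=\sum_iU_i$, and define

$$r_i=e^{U_i/\tau_i}E\bigl[\mathbf 1_{d=1}e^{-(v_i+y_i)/\tau_i}\bigr]\in[0,1],\qquad R=\sum_ir_i .$$

*Solvency.* Apply Hölder's inequality separately on $\{d=1\}$ and on its complement. If $\pi$ is the probability of decision $1$, this gives

$$e^{-G}\prod_ir_i^{\alpha_i}\ge\pi e^{-W},\qquad e^{-G}\prod_i(1-r_i)^{\alpha_i}\ge1-\pi .$$

Therefore

$$e^G\le e^W\prod_ir_i^{\alpha_i}+\prod_i(1-r_i)^{\alpha_i}.$$

By the arithmetic-geometric mean inequality, the first product is at most $e^{-H}R$. The second is at most $1$, and for equal weights it is at most $1-R/N$. Thus

$$R\ge\chi(W)(e^G-1), \tag{4}$$

where $\chi(W)=e^{H-W}$ in general, and $\chi(W)=N/(e^W-1)$ for equal weights.

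*Truthfulness.* An agent with value $v_i+h$ can report $v_i$, so

$$U_i(v+he_i)-U_i(v)\ge-\tau_i\ln\bigl(1-r_i+r_ie^{-h/\tau_i}\bigr)\ge c_hh\,r_i(v). \tag{5}$$

Here $c_h=\min_i\tau_i(1-e^{-h/\tau_i})/h$, which is at most $1$ and tends to $1$ as $h\downarrow0$.

*Averaging.* Fix $v^0$ with sum $W_0$. For $k\ge0$, let $\mathcal L_k$ be the set of points of $v^0+h\mathbb Z^N$ with sum $W_0+kh$. These sets are cosets of one abelian group. Fix a translation-invariant mean on that group, such as a Banach limit of averages over growing boxes. It induces a mean on each $\mathcal L_k$, and every shift by $he_i$ carries the mean on $\mathcal L_k$ to the mean on $\mathcal L_{k+1}$.

Admissibility gives $0\le U_i\le W$, so each $U_i$ is bounded on each $\mathcal L_k$ and has a mean there. Let $G_k$ and $R_k$ be the means of $G$ and $R$. Averaging (5) and (4), and using convexity of the exponential, we obtain

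$$G_{k+1}\ge G_k+c_hhR_k,\qquad \chi(W_0+kh)(e^{G_k}-1)\le R_k\le N .$$

We may assume $\Gamma>0$, and then $G_k\ge\Gamma$ for all $k$. The function $\psi(G)=\ln(1-e^{-G})$ is negative, increasing, and concave, with $\psi'(G)=1/(e^G-1)$. Hence

$$\psi(G_{k+1})-\psi(G_k)\ge\frac{c_hhR_k}{e^{G_k+Nh}-1}\ge c_h\,\frac{e^\Gamma-1}{e^{\Gamma+Nh}-1}\,h\,\chi(W_0+kh).$$

Sum over $k$ and let $h\downarrow0$. This gives $-\psi(\Gamma)\ge\int_{W_0}^\infty\chi$. The integral is $e^HZ_0$ in general and $-N\ln(1-Z_0)$ for equal weights, which proves both bounds. Finally, (3) implies $W_0-\Gamma\ge H-o(1)$ as $W_0\to\infty$. □

Randomization is essential here. When $\Omega$ has one state, a deterministic mechanism that is admissible for one vector of tolerances is admissible for all. Taking equal tolerances and letting $\tau\to\infty$ then gives $\Gamma=0$.

### 3.4 PRIVATE WEIGHTS

In the competitive market nobody has to know the expert weights in advance. We can also dispense with that knowledge, at a bounded cost.

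**Proposition 5 (Private Risk Tolerance)** *Suppose each $\tau_i$ is private and lies in a known interval $[\tau_-,\tau_+]\subset(0,\infty)$. Put $\kappa=\tau_+/\tau_-$. There is an admissible mechanism, using lotteries with unbounded fines, whose loss is at most*

$$N\tau_+\ln N+N(\tau_+-\tau_-)(\ln N+3\kappa^2).$$

*No admissible mechanism has worst-case loss below $N\tau_+\ln N$ when $|D|\ge2$.*

**Proof.** The lower bound is Proposition 4 with every $\tau_i=\tau_+$. For the upper bound, apply (2) to the reported tolerances, with

$$K=N\tau_+\ln N+(\ln N+3\kappa^2)\sum_j(\tau_+-\tau_j),\qquad \gamma=\frac{N-1}{N-1+2\kappa}.$$

Since $K\ge\tau H$ and $\gamma<1-\alpha_i$, both branches of the lottery leave a strictly positive surplus. An honest agent gains $\alpha_i(W-K)^+$, as before.

*Understating tolerance.* Let agent $i$ have tolerance $t$ and report $t'$, with any beliefs and values, so that $W'>K'$. Write $\sigma=\sum_{j\ne i}\tau_j$ and $\alpha=t/(t+\sigma)$. Let $\pi,s_i,f_i$ be computed from the reports. By Jensen's inequality, the agent's gain is at most

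$$\alpha(s_i+x)+(1-\alpha)f_i+t\Bigl(\alpha\ln\frac\alpha\pi+(1-\alpha)\ln\frac{1-\alpha}{1-\pi}\Bigr).$$

Substitute (2), and use $(1-\alpha)t=\alpha\sigma$ and (1). The gain is then at most $\alpha(W-K)+m(t)$, where $W$ and $K$ refer to the honest report and

$$\begin{aligned}m(t)={}&\alpha(t-t')\Bigl[\ln\frac1\pi+\frac\sigma t\ln\frac1\gamma-\ln N-3\kappa^2\Bigr]\\&+\alpha\bigl[t'\ln(1+\sigma/t')-t\ln(1+\sigma/t)\bigr]\\&+(1-\alpha)\bigl[t'\ln(1+t'/\sigma)-t\ln(1+t/\sigma)\bigr].\end{aligned}$$

The function $m$ is smooth, is determined by the reports, and vanishes at $t'$. For $t\ge t'$ the last two brackets are nonpositive. Also $\pi\ge1-\gamma\ge1/N$ and $(\sigma/t)\ln(1/\gamma)\le2\kappa^2$. So there is $c>0$ with $m(t)\le-c(t-t')$ for all $t\ge t'$. In particular, $a=-m'(t')>0$.

*Overstating tolerance.* Whenever the lottery (2) is used, give the agent a rebate $\rho$, and fine it $F$ times an independent Poisson variable of mean $\mu$. This adds $n(t)=\rho-\mu J(t)$ to its gain, where $J(t)=t(e^{F/t}-1)$ is positive, decreasing, and convex. Choose $\mu$ and $\rho$ so that $n(t')=0$ and $n'(t')=a$. As $F\to\infty$,

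$$F\rho\to at'^2,\qquad F\,n(t'+z/F)\to at'^2\bigl(1-e^{-z/t'^2}\bigr),$$

the second limit holding with two derivatives, uniformly for bounded $z$.

Let $\Lambda$ be a Lipschitz constant for $m$ on $[\tau_-,\tau_+]$. Fix $C$ with $cC>at'^2$ and $at'^2(e^{C/t'^2}-1)>\Lambda C$. For large $F$ we have $m+n\le0$ throughout the interval:

- For $|t-t'|\le C/F$, the sum $m+n$ is concave, with value and slope zero at $t'$.
- For $t\ge t'+C/F$, we have $n(t)\le\rho\le cC/F\le-m(t)$.
- For $t\le t'-C/F$, concavity of $n$ gives $n(t)\le-\Lambda(t'-t)\le-m(t)$.

So no report gains more than $\alpha(W-K)^+$, and the honest gain is unchanged. At each profile, take the fines large enough that the rebates fit within the surplus of both branches. The mechanism is then admissible, and its loss is at most $K$. □

## 4 BELIEF AGGREGATION IN LARGE GROUPS

With equal tolerances and fixed gains per person, Proposition 4 shows that the fraction of the gains that can be guaranteed in a group decision falls exponentially with $N$. We now show that for pure belief aggregation this fraction tends to one.

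Throughout this section $\tau_i=1$ and $q_i=\Pr_i$. For a set $S$ of agents, define

$$g_S=\prod_{i\in S}q_i^{1/|S|},\quad Z_S=\sum_\omega g_S(\omega),\quad p_S=g_S/Z_S,\quad w_S=-\ln Z_S,\quad W_S=|S|w_S .$$

We omit the subscript for the whole group. Since outsiders can abstain, $W_S\le W$. Put $\varepsilon=(\ln N)^{-1/3}$. All statements are for $N$ above an absolute constant, which depends neither on $\Omega$ nor on the beliefs.

### 4.1 BLENDING RULES

A *rule* is a deterministic mechanism that need not be solvent. We describe its payment to agent $i$ by the reported gain $U_i$ and the probability vector $r_i=q_ie^{U_i-y_i}$, so that

$$y_i=U_i-\ln(r_i/q_i).$$

Any number $U_i$ and positive probability vector $r_i$ define a payment in this way. An agent that believes $\tilde q_i$ and reports $q_i$ gains

$$U_i-\ln\sum_\omega r_i\tilde q_i/q_i. \tag{6}$$

The *null rule* makes no payments, and has $(U_i,r_i)=(0,q_i)$. The *blend* of finitely many rules, with positive weights $\lambda_c$ summing to one, has $U_i=\sum_c\lambda_cU_i^c$ and $r_i=\sum_c\lambda_cr_i^c$. A blend is deterministic, although we shall describe its weights as probabilities.

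**Proposition 6 (Blending)** *A blend of truthful, voluntary rules is truthful and voluntary. It is strictly truthful if one component is. Its payments satisfy*

$$y_i\le\sum_c\lambda_cy_i^c, \tag{7}$$

$$y_i\le U_i+(y_i^c-U_i^c)+\ln(1/\lambda_c)\quad\text{for every }c. \tag{8}$$

**Proof.** By concavity of the logarithm, the gain (6) from any report is at most the weighted average of its gains in the components. Equality holds for the honest report. The same concavity gives (7), and $r_i\ge\lambda_cr_i^c$ gives (8). □

### 4.2 TRADING WITHIN A SUBGROUP

Fix $S$ with $n=|S|\ge N/2$, and let $b=(1-\varepsilon)/\varepsilon$. The *trading rule* gives each $i\in S$ its preferred payment from the menu

$$\Bigl\{y:\sum_\omega p_{S-i}(\omega)e^{y(\omega)/b}\le1\Bigr\}.$$

This is a logarithmic market scoring rule [Hanson, 2007] started at the pool of the other members. The unique optimum is

$$y_i=b\ln(\rho_i/p_{S-i}),$$

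where $\rho_i$ is the probability vector proportional to $q_i^\varepsilon p_{S-i}^{1-\varepsilon}$. The menu contains zero and does not depend on $q_i$, and different beliefs choose different payments. So the rule is voluntary and strictly truthful for members of $S$.

Let $\delta_i=\ln(q_i/g_S)$, so that $\sum_{i\in S}\delta_i=0$. Call $i$ *low* at $\omega$ if $\delta_i(\omega)<-3(n-1)$, and put

$$L_S(\omega)=\sum_{i\text{ low at }\omega}g_{S-i}(\omega),\qquad L_S=\sum_\omega L_S(\omega).$$

**Proposition 7 (Gains and Deficit)** *The deficit $\Delta_S=\sum_{i\in S}y_i(\omega)$ does not depend on $\omega$, and*

$$(1-\varepsilon)W_S\le\sum_{i\in S}U_i-\Delta_S\le W_S, \tag{9}$$

$$\Delta_S^+\le b\sum_{i\in S}(w_S-w_{S-i}). \tag{10}$$

*If $w_S\le n-1$, then also*

$$\Delta_S^+\le b\,e^{1+w_S}L_S. \tag{11}$$

**Proof.** Let $\sigma=1/(n-1)$ and $s=(\varepsilon n-1)\sigma\in[0,\varepsilon]$. Then $g_{S-i}=g_Se^{-\sigma\delta_i}$ and $\rho_i\propto p_Se^{s\delta_i}$. Hence $y_i=(1-s)\delta_i+k_i$ for constants $k_i$, whose sum is $\Delta_S$.

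The payment $\delta_i$ has gain $w_S$. Gain is concave in payments, so $(1-s)\delta_i$ has gain at least $(1-\varepsilon)w_S$. Together with Proposition 1, this proves (9).

Let $E$ denote expectation under $p_S$. Taking the expectation of the payments,

$$\Delta_S=b\sum_{i\in S}\bigl[\mathrm{KL}(p_S\|p_{S-i})-\mathrm{KL}(p_S\|\rho_i)\bigr].$$

The first divergences sum to $\sum_i(w_S-w_{S-i})$, and all divergences are nonnegative. This proves (10).

For (11), let $X=\delta_i-E\delta_i$. The $i$th bracket equals $\ln Ee^{-\sigma X}-\ln Ee^{sX}$. Put $\phi(z)=e^z-1-z$. We claim that $\phi(-\sigma X)\le\phi(sX)$ whenever $-\sigma X\le4$. For $X\ge0$ this follows from $s\ge\sigma$. For $X<0$ it follows from $s/\sigma\ge48$, because $\phi(z)\le4z^2$ on $[0,4]$ and $\phi(-z)\ge\min(z,z^2)/3$ for $z\ge0$.

Since $EX=0$, it follows that

$$Ee^{-\sigma X}\le Ee^{sX}+E\bigl[e^{-\sigma X};\,-\sigma X>4\bigr].$$

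As $Ee^{sX}\ge1$, the bracket is at most the last term. Finally, $E\delta_i\le\ln Ee^{\delta_i}=w_S\le n-1$, so $-\sigma X\le1-\sigma\delta_i$. The last term is thus at most $e^{1+w_S}$ times the sum of $g_{S-i}$ over the states where $i$ is low. □

### 4.3 FINANCING THE DEFICIT

By (11), deficits at moderate levels of disagreement come only from states that some agent considers extraordinarily unlikely. Such an agent will sell claims on those states cheaply, and the operator can resell them at a profit.

**Proposition 8 (Revenue)** *For each $S$ with $n=|S|\ge N/2$, there is a truthful, voluntary rule with $\sum_iy_i(\omega)\le-\sqrt N\,L_S$ in every state.*

**Proof.** Choose a reference agent $k\in S$ uniformly. Label each other member a buyer or a seller by a fair coin. By another fair coin, choose one of two tariffs. In state $\omega$, a tariff specifies a wholesale price $\beta$ and a charge $P(x)$ for a quantity $x$:

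1. $\beta=q_k(\omega)$, and $P(x)=4\beta(e^{nx}-1)$ for $x\ge0$.
2. $\beta=e^{-2n}q_k(\omega)$, and $P(x)=xq_k(\omega)/2$ for $x\in\{0,1\}$.

In both cases $P(x)\ge4\beta(e^{nx}-1)$.

A state is *open* if some seller has $q_j(\omega)\le\beta$. The first such seller by index is its *supplier*. In an open state, each buyer receives a quantity $x_i(\omega)$ maximizing $q_i(\omega)(1-e^{-x})-P(x)$, and the supplier receives $\xi_j(\omega)=e^{\sum_ix_i(\omega)}-1$. All other quantities are zero. Put $T_i=\sum_\omega P(x_i(\omega))$ and $C_j=\sum_\omega\beta(\omega)\xi_j(\omega)$. Pay buyers and sellers according to

$$e^{-y_i(\omega)}=e^{-x_i(\omega)}+T_i,\qquad e^{-y_j(\omega)}=1+\xi_j(\omega)-C_j,$$

and pay everyone else nothing.

*Incentives.* A buyer wishes to minimize $\sum_\omega[q_ie^{-x_i}+P(x_i)]$, and cannot affect which states are open. A seller wishes to minimize $1+\sum_\omega(q_j-\beta)\xi_j$, and can affect only the set of states that it supplies. In both cases honesty is optimal state by state, and gives a value of at most $1$. So the rule is truthful and voluntary.

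*Payments.* Each buyer could choose zero, so $T_i\le1$. By convexity, $\xi_j\le n^{-1}\sum_i(e^{nx_i}-1)$ for the supplier, so $\sum_jC_j\le\sum_iT_i/(4n)\le1/4$. The payments are therefore well defined, and

$$e^{-\sum y}\ge\prod_{\text{buyers}}e^{-x_i}(1+T_i)\prod_{\text{sellers}}(1+\xi_j)(1-C_j)=\prod_i(1+T_i)\prod_j(1-C_j)\ge e^{\sum_iT_i/4}.$$

Blend over all the random choices. By (7), it suffices to show that the expected charges in each state are at least an absolute constant times $(n/\ln^2n)L_S(\omega)$.

*Charges.* Fix a state with a low agent, and suppress $\omega$ from the beliefs. Let $M$ be the largest $q_i$ in $S$, let $\mu$ be the $\lceil n/2\rceil$th largest, and put $u=\mu/M$.

Suppose first that $u\le n^{-16}$. Each $g_{S-i}$ is at most $Mu^{1/3}$, so $L_S(\omega)\le nMu^{1/3}$. With probability $1/(8n)$, tariff 1 is used, the median agent is the reference, the highest agent buys, and the lowest sells. The state is then open. The highest agent's quantity solves $Me^{-x}=4n\mu e^{nx}$, and its charge is

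$$\frac Mn(4nu)^{1/(n+1)}-4\mu\ge\frac{Mu^{1/12}}{2n}.$$

The expected charge is thus at least $u^{-1/4}L_S(\omega)/(16n^3)\ge nL_S(\omega)/16$.

Suppose instead that $u>n^{-16}$. Let $G\ge g_S$ be the geometric mean of the beliefs of the members that are not low. A sum of numbers exceeding $2$ is at most their product, so

$$L_S(\omega)=g_S\sum_{i\text{ low}}e^{-\delta_i/(n-1)}\le g_S\exp\Bigl(-\sum_{i\text{ low}}\frac{\delta_i}{n-1}\Bigr)\le G .$$

Let $h$ be the number of members with $q_i\ge G/e$. We claim that $h\ge n/(34\ln n)$. This is clear if $G\le\mu$. Otherwise, note that low agents have $q_i<e^{-3(n-1)}M<\mu$, so at least $n/2$ members are not low. Among these, $\ln(q_i/G)$ averages zero and is at most $16\ln n$. So it is at least $-1$ for a fraction of at least $1/(1+16\ln n)$ of them, which proves the claim.

Now suppose that tariff 2 is used, the reference is in the lower half of these $h$ agents, and a fixed low agent sells. This has probability at least $h/(12n)$. The low agent's belief is below $e^{-3(n-1)}G\le e^{-2n}q_k$, so the state is open. Every buyer in the upper half purchases a unit, at a charge of at least $G/(2e)$. The expected charges are at least a constant times $h^2G/n$, as required. □

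### 4.4 THE COMBINED MECHANISM

When disagreement is large, revenue no longer covers the deficit. Trading within a subgroup of random size keeps the deficit small, because (10) telescopes. The gains that the subgroup misses are then promised to the excluded agents, and (8) shows that this promise can be kept.

**Proposition 9 (Uniformly Vanishing Loss)** *There is an absolute constant $N_0$ with the following property. For pure belief aggregation among $N\ge N_0$ agents of equal, known risk tolerance, on any finite $\Omega$, there is a deterministic, strictly truthful, admissible mechanism such that*

$$\sum_iU_i\ge\bigl(1-9(\ln N)^{-1/3}\bigr)W$$

*at every profile of strictly positive beliefs.*

**Proof.** Let $w^*=2\varepsilon^{-1}\ln(1/\varepsilon)$ and $\ell=\lceil\sqrt N\rceil$. Note that $e^{w^*/\varepsilon}=N^{o(1)}$.

*Excluded agents.* If $A$ does not depend on $q_i$, the pair $(U_i,r_i)=(W-A,p)$ is truthful for agent $i$. Indeed, replacing $q_i$ by $\tilde q_i$ multiplies $Z$ by

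$$E_p(\tilde q_i/q_i)^{1/N}\le\bigl(E_p[\tilde q_i/q_i]\bigr)^{1/N},$$

so (6) is at most the honest gain. Using this pair when $W>A$, and the null rule otherwise, is truthful and gives gain $(W-A)^+$.

For $|S|=n<N$, we use this to extend the trading rule to each $i\notin S$. Take $A=W_S+Nw^*$, and blend with the null rule so that the pair has weight $1/(N-n)$. Then add a cash payment of $(-\Delta_S)^+/(N-n)$, which does not depend on $q_i$. The extended rule is truthful and voluntary. By (9), its total gain $V_S$ satisfies

$$(1-\varepsilon)W_S+(W-W_S-Nw^*)^+\le V_S\le W+\Delta_S^+. \tag{12}$$

The upper bound also holds for the trading rule of the whole group. If $w\le w^*$, outsiders receive only cash, so total payments are at most $\Delta_S^+$.

*The blend.* With probability $\varepsilon^2$, let $S$ be the whole group. Otherwise choose $n$ uniformly from $\{N-\ell,\dots,N-1\}$, and $S$ uniformly among sets of that size. Given $S$, put weight $1-6\varepsilon$ on its extended trading rule, $\varepsilon$ on its revenue rule, and $5\varepsilon$ on the null rule. By Proposition 6, the blend is voluntary and strictly truthful.

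*Solvency when $w\le w^*$.* Here $w_S\le2w^*\le n-1$. By (11),

$$\Delta_S^+\le be^{1+2w^*}L_S\le\varepsilon\sqrt N\,L_S .$$

Proposition 8 and (7) now give $\sum_iy_i\le0$.

*Solvency when $w>w^*$.* Let $\bar w_n$ be the average of $w_S$ over sets of size $n$. By (10), the average of $\Delta_S^+$ over these sets is at most $bn(\bar w_n-\bar w_{n-1})$. In particular, these increments are nonnegative. Telescoping gives

$$E\Delta_S^+\le\varepsilon^2bW+bW/\ell\le2\varepsilon W .$$

The revenue rules are solvent, so each has total gain at most $W$. By (12), the blend has

$$\sum_iU_i\le(1-6\varepsilon)(1+2\varepsilon)W+\varepsilon W\le(1-3\varepsilon)W .$$

Apply (8) to the trading rule of the whole group, whose weight is at least $\varepsilon^4$. Using (9),

$$\sum_iy_i\le(1-3\varepsilon)W-(1-\varepsilon)W+4N\ln(1/\varepsilon)=2\varepsilon N(w^*-w)<0 .$$

*Gains.* We show that, for each $n\in\{N-\ell,\dots,N-1\}$, the average of $V_S$ is at least $(1-2\varepsilon)W$. If $w\ge w^*/\varepsilon$, this follows directly from (12).

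For $w<w^*/\varepsilon$ we use a known extension of Popoviciu's inequality. For convex $f$ and real $x_1,\dots,x_n$, with mean $\bar x$ and leave-one-out means $\bar x_{-i}$,

$$(n-1)\sum_if(\bar x_{-i})\le\sum_if(x_i)+n(n-2)f(\bar x). \tag{13}$$

To verify it, note that affine functions give equality. On finitely many points, $f$ is an affine function plus a nonnegative combination of translates of $|x|$, so it suffices to take $f=|x|$. By symmetry, assume $t=\sum_ix_i\ge0$. Then $|t-x_i|=t+|x_i|-2\min(t,x_i^+)$ and $\sum_i\min(t,x_i^+)\ge t$, which gives (13).

Apply (13) with $f=\exp$ and $x_i=\ln q_i(\omega)$, and sum over $\omega$. If $\bar Z_n$ is the average of $Z_S$ over sets of size $n$, we get $(n-1)(1-\bar Z_{n-1})\ge(n-2)(1-\bar Z_n)$. Iterating,

$$1-\bar Z_n\ge\frac{n-1}{N-1}(1-Z).$$

For $n\ge N-\ell$, Jensen's inequality now gives

$$\bar w_n\ge-\ln\bar Z_n\ge w-\frac{\ell(e^w-1)}{N-1}\ge w\Bigl(1-\frac{\ell e^w}{N-1}\Bigr).$$

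Since $e^w\le e^{w^*/\varepsilon}=N^{o(1)}$, we have $n\bar w_n\ge(1-\varepsilon)W$, and (12) gives the claim.

All other components have nonnegative gains. The total is therefore at least $(1-\varepsilon^2)(1-6\varepsilon)(1-2\varepsilon)W\ge(1-9\varepsilon)W$. □

Because the mechanism is strictly truthful, the operator can publish the exact LogOP of the agents' beliefs.

## 5 RELATED WORK

The closest precedent for Section 3 is the work of Čopič and Ponsatí [2008] on robust bilateral trade. They study lotteries between no trade and trade at a report-dependent price, characterize these for constant relative risk aversion, and obtain convergence to efficiency as risk aversion grows. The idea of enforcing honesty among risk-averse traders by a chance of breakdown is theirs. Our contribution is a guarantee for any number of agents and arbitrary decisions and beliefs, with a matching bound over all mechanisms and a treatment of private risk tolerance.

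The product of utilities in Proposition 2 parallels the Partial Allocation mechanism of Cole, Gkatzelis, and Goel [2013], which discards divisible resources. Screening by exposure to risk goes back at least to Maskin and Riley [1984]. Garratt and Pycia [2015] obtain efficient bilateral trade in Bayesian equilibrium without quasilinear utility. Monroe and Waggoner [2024] combine preferences with predictions in public decisions. The decay of our decision guarantee in large groups is a prior-free counterpart of the result of Mailath and Postlewaite [1990].

For belief aggregation, Anthropelos and Kardaras [2017] analyze strategic reporting to the competitive market. A recent preprint shows that their game can have several equilibria with four or more agents [arXiv:2612.43874]. Wagering mechanisms achieve truthfulness without subsidy, primarily for risk-neutral agents with fixed wagers [Lambert et al., 2015]. Efficiency in that model is studied by Freeman, Pennock, and Vaughan [2017] and by Chen, Liu, and Wang [2019]. Strategy-proof approximations to large competitive markets include those of McAfee [1992], Córdoba and Hammond [1998], and Andreyanov and Sadzik [2021]. We know of no earlier multiplicative guarantee for risk-averse bettors that tends to one uniformly over beliefs and state spaces.

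Section 4 borrows several devices. Scoring an agent against a pool of the others is the basis of no-arbitrage wagering [Chen et al., 2014]. Abernethy et al. [2014] derive an exponential-utility trader's response to a logarithmic market maker. The pair $(W-A,p)$ is a Groves [1973] rule. Paying a surplus to excluded agents follows Faltings [2005], and taking prices from a random agent follows Dhangwatnotai, Roughgarden, and Yan [2015]. Blending is related in purpose to the insurance transformation of Dughmi and Peres [2012].

## 6 CONCLUSION

Under constant risk aversion, the truthfulness, voluntary participation, and solvency of the competitive market can be had exactly. For group decisions with known tolerances and unrestricted values, their worst-case cost is $\tau H$. This gives the expert weights of the LogOP a second role: their entropy measures the cost of the group's private information. For belief aggregation alone, with equal known tolerances, the relative cost vanishes in large groups regardless of the beliefs.

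The constructions have limits. They rely on the absence of budgets, and Proposition 5 uses very large fines. The mechanisms of Sections 3.2 and 3.4 leave the group at the status quo when the stakes are below their thresholds. Proposition 9 is asymptotic, with a very large $N_0$, and its blend has exponentially many components. Its best rate, an efficient implementation, and an extension to private risk tolerances remain open.

## References

Abernethy, J., Kutty, S., Lahaie, S., and Sami, R. (2014). Information aggregation in exponential family markets. *ACM EC*.

Andreyanov, P., and Sadzik, T. (2021). Robust mechanism design of exchange. *Review of Economic Studies* 88.

Anthropelos, M., and Kardaras, C. (2017). Equilibrium in risk-sharing games. *Finance and Stochastics* 21.

arXiv:2612.43874. Multiplicity and uniqueness of Nash equilibria in strategic risk sharing.

Chen, Y., Devanur, N., Pennock, D., and Vaughan, J. W. (2014). Removing arbitrage from wagering mechanisms. *ACM EC*.

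Chen, Y., Liu, Y., and Wang, J. (2019). Randomized wagering mechanisms. *AAAI*.

Cole, R., Gkatzelis, V., and Goel, G. (2013). Mechanism design for fair division. *ACM EC*.

Čopič, J., and Ponsatí, C. (2008). Ex-post constrained-efficient bilateral trade with risk-averse traders. Working paper.

Córdoba, J., and Hammond, P. (1998). Asymptotically strategy-proof Walrasian exchange. *Mathematical Social Sciences* 36.

Dhangwatnotai, P., Roughgarden, T., and Yan, Q. (2015). Revenue maximization with a single sample. *Games and Economic Behavior* 91.

Dughmi, S., and Peres, Y. (2012). Mechanisms for risk averse agents, without loss. arXiv:1206.2957.

Faltings, B. (2005). A budget-balanced, incentive-compatible scheme for social choice. *Agent-Mediated Electronic Commerce VI*.

Freeman, R., Pennock, D., and Vaughan, J. W. (2017). The double clinching auction for wagering. *ACM EC*.

Garratt, R., and Pycia, M. (2015). Efficient bilateral trade. Working paper.

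Green, J., and Laffont, J.-J. (1979). *Incentives in Public Decision-Making*. North-Holland.

Groves, T. (1973). Incentives in teams. *Econometrica* 41.

Hanson, R. (2007). Logarithmic market scoring rules for modular combinatorial information aggregation. *Journal of Prediction Markets* 1.

Lambert, N., et al. (2015). An axiomatic characterization of wagering mechanisms. *Journal of Economic Theory* 156.

Mailath, G., and Postlewaite, A. (1990). Asymmetric information bargaining problems with many agents. *Review of Economic Studies* 57.

Maskin, E., and Riley, J. (1984). Optimal auctions with risk averse buyers. *Econometrica* 52.

McAfee, R. P. (1992). A dominant strategy double auction. *Journal of Economic Theory* 56.

Monroe, M., and Waggoner, B. (2024). Public projects with preferences and predictions. arXiv:2403.01042.

Myerson, R., and Satterthwaite, M. (1983). Efficient mechanisms for bilateral trading. *Journal of Economic Theory* 29.

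Pennock, D., and Wellman, M. (1997). Representing aggregate belief through the competitive equilibrium of a securities market. *UAI*. arXiv:1302.1564.

West, M. (1984). Bayesian aggregation. *Journal of the Royal Statistical Society A* 147.

Wilson, R. (1968). The theory of syndicates. *Econometrica* 36.
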